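\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\Span}{\mathrm{span}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\CC}{\mathbb C}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}

\title{Subspace Acceleration for a Sequence of Linear Systems:\\
A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the main theorem of Guido, Kressner and Ricci on
initial guesses for linear systems that depend analytically on time. The
theorem bounds the smallest residual attainable in the span of $M$ earlier
solutions. Our starting point is that the component of the solution orthogonal
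to this span is an analytic function with $M$ known zeros. The maximum
principle and the binomial theorem then give the bound, with a smaller
constant, and no polynomial approximation theory is needed. The same argument
shows that the residual decays exponentially in $M$, whereas the original bound
decays exponentially in $\sqrt M$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many time-dependent simulations spend much of their effort on solving, one
after the other, linear systems
\begin{equation}
  \label{eq:seq}
  A(t_i)\bx(t_i)=\bb(t_i), \qquad i=0,1,2,\ldots,
\end{equation}
with an $n\times n$ matrix and a right-hand side that vary smoothly in time.
An iterative solver for~\eqref{eq:seq} benefits from a good initial guess, and
a natural candidate is the combination of earlier solutions that has the
smallest residual.

For a constant matrix, this choice goes back to Fischer~\cite{Fischer}. When
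the number $M$ of stored solutions is fixed and the step size $\Delta t$ tends
to zero, a comparison with polynomial interpolation shows that the residual is
$\mathcal O(\Delta t^M)$; see Al Sayed Ali and Sadkane~\cite{AS}
and~\cite[Theorem~4.1]{ACW}. Guido, Kressner and Ricci~\cite[Theorem~3]{GKR}
allow the matrix to depend analytically on time and obtain a fully explicit
bound, which decays exponentially in $\sqrt M$. Their analysis is carried over
to nonuniform time steps in~\cite{Sorensen}. In reduced-order modelling, a
related analysis based on discrete orthogonal polynomials is given
in~\cite{HT}.

The proof in~\cite{GKR} fits a polynomial to the earlier solutions by least
squares, compares it with a truncated Chebyshev series, and estimates both
outside the sampling interval. It depends on a lower bound, due to Demanet and
Townsend~\cite{DT}, for the smallest singular value of a Chebyshev--Vandermonde
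matrix at equispaced points. That bound is in turn derived from the
Euler--Maclaurin formula, the Markov brothers' inequality, eigenvalue
perturbation estimates and a change from the Legendre to the Chebyshev basis.

In this paper, we prove the theorem without any of these steps. We project the
solution onto the orthogonal complement of the history, divide out the zeros at
the $k$ most recent time steps, and apply the maximum principle. Dividing out
zeros is the classical device behind Schwarz's lemma, and it also underlies the
optimal recovery of bounded analytic functions from samples~\cite{Osipenko}.
The estimate it produces here, Lemma~\ref{lem:zeros}, is a close relative of
the interpolation remainder estimate used in~\cite{AS,ACW}. What we add is the
observation that these estimates, summed over $k$ with binomial weights, imply
the bound of~\cite{GKR} for all admissible values of its parameters.

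Section~\ref{sec:algorithm} recalls how the initial guess is defined.
Section~\ref{sec:theory} states and proves the theorem, and then derives the
exponential rate. Section~\ref{sec:conclusions} comments on the scope of the
argument.

\section{Algorithm}
\label{sec:algorithm}

Suppose that the $M\ge 2$ systems preceding the $i$th one have been solved, and
set
\[
  X=[\,\bx(t_{i-M})\,|\,\cdots\,|\,\bx(t_{i-1})\,],
  \qquad \mathcal S=\Span(X).
\]
When it is run with the full history, \cite[Algorithm~1]{GKR} starts the
iterative solver from
\begin{equation}
  \label{eq:guess}
  \bs^*=\argmin_{\bs\in\mathcal S}\|A(t_i)\bs-\bb(t_i)\|_2 .
\end{equation}
Here $\|\cdot\|_2$ is the Euclidean norm or the matrix norm induced by it. We
write $P$ for the orthogonal projector onto $\mathcal S$. The data may be real
or complex; in both cases the matrix $I-P$ has norm at most one on $\CC^n$.

\section{Convergence Analysis}
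\label{sec:theory}

We work in the setting of~\cite[Section~3.2]{GKR}. The time steps are uniform
and scaled so that the history fills $[-1,1]$:
\[
  \Delta t=\frac{2}{M-1},\qquad t_i=1+\Delta t,\qquad
  t_{i-j}=t_i-j\Delta t\quad (j=1,\ldots,M).
\]
With $J(w)=(w+w^{-1})/2$, the open Bernstein ellipse of parameter $\rho>1$ is
\[
  E_\rho=\{z\in\CC:\ |z-1|+|z+1|<2J(\rho)\}.
\]
The hypothesis on the data is that of~\cite[Assumption~1]{GKR}.

\begin{assumption}
\label{ass:analytic}
The functions $A$ and $\bb$ are analytic on $E_\rho$ and continuous on its
closure, and $A$ is invertible at every point of the closure.
\end{assumption}

The solution $\bx=A^{-1}\bb$ is then also analytic on $E_\rho$ and continuous
on the closure. We put
\[
  \kappa_\rho=\max_{z\in\partial E_\rho}\|\bx(z)\|_2,\qquad
  \tau=t_i+\sqrt{t_i^2-1},\qquad r=\tau/\rho .
\]
Since $J(\tau)=t_i$ and $J$ increases on $[1,\infty)$, the condition $r<1$
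says precisely that $t_i\in E_\rho$.

\subsection{Quality of the initial guess}

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{ass:analytic} hold and let $r<1$. For every integer $R$
with $0\le R\le\frac12\sqrt{M-1}$, the initial guess~\eqref{eq:guess} satisfies
\begin{equation}
  \label{eq:main}
  \|A(t_i)\bs^*-\bb(t_i)\|_2\le\|A(t_i)\|_2\,\kappa_\rho\,\frac{r^{R+1}}{1-r}.
\end{equation}
\end{theorem}

Under the same hypotheses, with $R$ playing the role of a polynomial degree,
\cite[Theorem~3]{GKR} asserts that
\begin{equation}
  \label{eq:original}
  \|A(t_i)\bs^*-\bb(t_i)\|_2\le 2\|A(t_i)\|_2\,\kappa_\rho
  \Big[\frac1{1-r}+\frac{C(M,R)\rho}{(\rho-1)\sqrt{\rho^2r^2-1}}\Big]r^{R+1},
\end{equation}
where $C(M,R)=5\sqrt5\sqrt{2R+1}\sqrt M/\sqrt{2(M-1)}$. Both terms in the
bracket are positive, so~\eqref{eq:main} implies~\eqref{eq:original}.

\subsubsection{Proof of Theorem~\ref{thm:main}}

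Let $\delta=\|(I-P)\bx(t_i)\|_2$. The vector $P\bx(t_i)$ is a competitor
in~\eqref{eq:guess}, and therefore
\begin{equation}
  \label{eq:residual}
  \|A(t_i)\bs^*-\bb(t_i)\|_2\le\|A(t_i)(P\bx(t_i)-\bx(t_i))\|_2
  \le\|A(t_i)\|_2\,\delta .
\end{equation}
We bound $\delta$ in terms of $d=J(\rho)-1$.

\begin{lemma}
\label{lem:zeros}
If Assumption~\ref{ass:analytic} holds and $r<1$, then
\[
  \delta\,(d/\Delta t)^k\le\kappa_\rho\,k!\,,\qquad k=0,1,\ldots,M.
\]
\end{lemma}

\begin{proof}
The function $(I-P)\bx(z)$ vanishes at $t_{i-1},\ldots,t_{i-M}$. Hence
\[
  \bg(z)=\frac{(I-P)\bx(z)}{\prod_{j=1}^k(z-t_{i-j})}
\]
is analytic on $E_\rho$ and continuous on the closure. For
$z\in\partial E_\rho$ and $t\in[-1,1]$, the triangle inequality gives
$2J(\rho)=|z-1|+|z+1|\le 2|z-t|+2$, that is, $|z-t|\ge d$. Thus
$\|\bg\|_2\le\kappa_\rho/d^k$ on $\partial E_\rho$. The maximum principle,
applied to the scalar functions $\boldsymbol v^H\bg$ for unit vectors
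$\boldsymbol v$, extends this bound to the point $t_i\in E_\rho$, where
$\|\bg(t_i)\|_2=\delta/(k!\,\Delta t^k)$.
\end{proof}

To relate $d/\Delta t$ to $r$, set $u=1/r-1>0$, so that $\rho-\tau=\tau u$.
From $t_i-1=\Delta t$ and $t_i+1=M\Delta t$ we get
$\tau J'(\tau)=(\tau-\tau^{-1})/2=\sqrt{t_i^2-1}=\sqrt M\,\Delta t$.
As $J$ is convex on $(0,\infty)$ and $J(\tau)\ge1$,
\[
  d\ \ge\ J(\rho)-J(\tau)\ \ge\ J'(\tau)(\rho-\tau)\ =\ \sqrt M\,\Delta t\,u .
\]
Lemma~\ref{lem:zeros} therefore yields
\begin{equation}
  \label{eq:powers}
  \delta u^k\le\kappa_\rho\,k!\,M^{-k/2},\qquad k=0,1,\ldots,M.
\end{equation}

Because $R$ is an integer, $(R+1)^2\le 4R^2+1\le M$. In particular,
\eqref{eq:powers} covers all powers of $u$ up to $R+1$. The binomial theorem
and the inequality $\binom Rk k!\le R^k$ (with $0^0=1$) now give
\[
  \delta\,\frac{1-r}{r^{R+1}}
  =\delta u(1+u)^R
  =\sum_{k=0}^R\binom Rk\delta u^{k+1}
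  \le\frac{\kappa_\rho}{\sqrt M}\sum_{k=0}^R(k+1)\Big(\frac R{\sqrt M}\Big)^k .
\]
The last sum has $R+1\le\sqrt M$ terms, each at most $(k+1)2^{-k}\le1$. Hence
$\delta\le\kappa_\rho r^{R+1}/(1-r)$, and~\eqref{eq:main} follows
from~\eqref{eq:residual}. \qed

\subsection{Exponential convergence in the size of the history}

The proof above uses only the $R+1$ most recent solutions. Using all of them
improves the rate.

\begin{corollary}
\label{cor:exp}
If Assumption~\ref{ass:analytic} holds and $r<1$, then
\[
  \|A(t_i)\bs^*-\bb(t_i)\|_2\le 2\|A(t_i)\|_2\,\kappa_\rho
  \Big(1+\frac{(\rho-1)^2}{8\rho}\Big)^{-(M-1)} .
\]
\end{corollary}

\begin{proof}
We have $d=(\rho-1)^2/(2\rho)$ and $(M-1)\Delta t=2$. By
Lemma~\ref{lem:zeros},
\[
  \delta\Big(1+\frac d4\Big)^{M-1}
  \le\kappa_\rho\sum_{k=0}^{M-1}\binom{M-1}k k!\Big(\frac{\Delta t}4\Big)^k
  \le\kappa_\rho\sum_{k=0}^{M-1}2^{-k}\le2\kappa_\rho .
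\]
It remains to insert this into~\eqref{eq:residual}.
\end{proof}

For fixed $\rho$, no bound of this form can decay faster than exponentially in
$M$. Indeed, take $n=1$, $A=1$ and $\bb(t)=\prod_{j=1}^M(t-t_{i-j})$. Then
$X=0$, so the residual equals $M!\,\Delta t^M\ge(2/e)^M$, while
$\kappa_\rho\le(J(\rho)+1)^M$.

\section{Conclusions}
\label{sec:conclusions}

The main theorem of~\cite{GKR} follows from one application of the maximum
principle, a tangent-line inequality and a binomial expansion. This removes the
factor $2$ and the term containing $C(M,R)$ from~\eqref{eq:original}, and the
same lemma shows that the worst-case residual decays exponentially in $M$.

Like the original theorem, our results concern the span of exact solutions.
This is why no stability estimate is needed, and why Corollary~\ref{cor:exp}
does not conflict with the barrier of Platte, Trefethen and
Kuijlaars~\cite{PTK} for stable approximation from equispaced samples. The
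least-squares construction of~\cite{DT,GKR} also controls perturbations of the
history, which leads to the separate bound for compressed bases
in~\cite[Corollary~6]{GKR}. We have not reproved that bound here.

\end{document}
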